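# Overfitting with Unknown Cut Points: A Sharp Phase Transition for Logistic Threshold Regression with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase transition for existence of the logistic maximum likelihood estimator (MLE) is well understood when the features are fixed in advance. We determine it when the features are built from cut points estimated on the same data. The fit may use $s$ of $p$ covariates, with at most $K$ cut points each and at least $m$ observations per level. We assume independent continuous covariates, a fixed threshold signal on finitely many of them, fixed $K$, $\log p=O(\log n)$ and $\log^4n\le m=o(n)$. Let $\Gamma=\log(p/s)+\log\log(n/m)$ for $K=1$ and $\Gamma=\log(p/s)+\lfloor K/2\rfloor\log(n/m)$ for $K\ge2$. With probability tending to one, the MLE exists if $\lim s\Gamma/n<R^*$, and the data are perfectly separated if $\lim s\Gamma/n>R^*$. The constant $R^*$ is the smallest additive *probit* risk, even when the true link is logistic. Below the transition we obtain the limits of the maximized likelihood and of the in-sample and out-of-sample laws of the fitted score. No bound on the fitted coefficients is imposed.

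## 1 Introduction

Continuous risk factors are often cut into a few levels before they enter a regression, and the cut points are often chosen by looking at the response. For one covariate, the resulting optimism is described by maximally selected statistics (Darling and Erdős, 1956; Miller and Siegmund, 1982), and its dangers are well documented (Altman et al., 1994). Recent methods discretize many covariates at once (Alaya et al., 2019). In particular, Lin et al. (2022) study the logistic threshold model
$$
\operatorname{logit}\mathbb P(y=1\mid X)=\beta_0+\sum_{j=1}^p\sum_{k=0}^{K_j}\beta_{k,j}\,\mathbb I\{t_{k,j}\le X_j<t_{k+1,j}\},\tag{1}
$$
with unknown coefficients and cut points. They estimate the cut points by marginal classification trees (CART), assuming independent covariates, and then apply a fusion penalty. They give sufficient conditions for consistency, and observe that the cut points of irrelevant covariates drift to the ends of their ranges.

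This leaves a basic question open. How many observations does model (1) need, and what does the likelihood do when there are barely enough?

For $p$ fixed features and balanced random labels, the data become separable at $n=2p$ (Cover, 1965). Candès and Sur (2020) found the boundary for Gaussian covariates in the presence of signal, and Sur and Candès (2019) described the MLE where it exists. Later work treats general covariances and finite samples (Zhao et al., 2022; Chardon et al., 2024). These results concern a single convex problem, whereas the likelihood of (1) is maximized over exponentially many designs. Counting those designs charges $\log n$ for every cut point, which turns out to be too much.

Our contributions, under the assumptions listed in the abstract, are two. First, we locate the transition with its exact constant. For example, with balanced random labels, $s=p$ and $m=n^{o(1)}$, Cover's $2p$ is replaced by
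$$
n\sim p\log_2\log p\quad(K=1),\qquad\qquad n\sim\lfloor K/2\rfloor\,p\log_2p\quad(K\ge2).
$$
Thus no fixed number of observations per covariate prevents separation. A second cut point per covariate costs far more than the first, and a third costs nothing more to first order.

Second, we describe the MLE everywhere below the transition. On new data, its score behaves like a distorted signal plus independent Gaussian noise. On the training data, this noise is tilted toward the labels by exactly the relative entropy that the search over covariates and cut points provides.

An iterated logarithm for two pieces and a logarithm for more pieces appear in the one-dimensional minimax rates of Gao et al. (2020). The capacity of perceptrons with selected inputs has been studied by the replica method (Bouten et al., 1990). The closest rigorous relative of our construction is lossy compression by sparse Gaussian regression (Venkataramanan et al., 2014), which concerns squared error and involves no cut points. We know of no earlier sharp transition for model (1).

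Section 2 states the main results. Section 3 gives the two propositions behind them, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and Theoretical Properties

### 2.1 The model and the estimator

Let $(X^{(i)},y^{(i)})$, $i\le n$, be independent copies of $(X,y)\in\mathbb R^p\times\{-1,1\}$. Let $\mathcal F$ consist of the scores
$$
f(x)=\beta_0+\sum_{j\in J}f_j(x_j),\qquad |J|\le s,
$$
where each $f_j$ is a step function with at most $K$ cut points. The intervals determined by these cut points are its *levels*, and each level must contain at least $m$ observations. Put
$$
\ell(x)=\log(1+e^{-x}),\qquad \mathcal L_n(f)=\frac1n\sum_{i=1}^n\ell\big(y^{(i)}f(X^{(i)})\big).
$$
An MLE is a minimizer of $\mathcal L_n$ over $\mathcal F$. The data are *separated* if some $f\in\mathcal F$ has $y^{(i)}f(X^{(i)})>0$ for all $i$. In that case no MLE exists.

**Condition 1.** The covariates are continuous and mutually independent. Each of the first $p_0\ge0$ has at most $K$ true cut points, whose levels have positive probability. If $W=(W_1,\dots,W_{p_0})$ records these levels, then $\mathbb P(y=1\mid X)=\eta(W)$ with $0<\eta<1$. The integers $K\ge1$ and $p_0$ and the law of $(W,y)$ do not depend on $n$.

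**Condition 2.** We have $\max(p_0,1)\le s\le p$, $\log p=O(\log n)$ and $\log^4n\le m=o(n)$.

**Condition 3.** We have $s\Gamma/n\to R\in[0,\infty]$, where
$$
\Gamma=\log\frac ps+\begin{cases}\log\log(n/m),&K=1,\\ \lfloor K/2\rfloor\log(n/m),&K\ge2.\end{cases}
$$

The independence in Condition 1 is the assumption under which Lin et al. (2022) analyze CART. We call $X_j$, $j>p_0$, the *noise covariates*. Let $\mathcal G$ be the finite-dimensional space of functions $g(W)=\beta_0+\sum_jg_j(W_j)$. Model (1) is the case $\operatorname{logit}\eta\in\mathcal G$, but other links and interactions are allowed. Some lower bound on $m$ is needed in Condition 2, since a level holding one observation already sends its coefficient to infinity.

### 2.2 The phase transition

Let $\Phi$ be the standard normal distribution function, and define
$$
R^*=\min_{g\in\mathcal G}\mathbb E\big[-\log\Phi(y\,g(W))\big].
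$$

**Theorem 1.** *Assume Conditions 1–3.*

1. *If $R>R^*$, then with probability tending to one the data are separated.*
2. *If $R<R^*$, then there is $c>0$ such that, with probability tending to one, an MLE exists and every $f\in\mathcal F$ has $y^{(i)}f(X^{(i)})\le0$ for at least $cn$ observations.*

One might expect the transition at the conditional entropy $H(y\mid W)$, which is the information in a label that the signal does not explain. In fact $R^*\ge H(y\mid W)$, with equality if and only if $\Phi^{-1}(\eta)\in\mathcal G$. The probit link appears because the many small steps that fit the noise add up to a Gaussian variable.

### 2.3 The estimator below the transition

Throughout, $Z$ is a standard normal variable independent of everything else, and $\gamma$ is its law. For a real variable $S$ defined jointly with $(W,y)$, put
$$
I(S)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid W,y)\,\big\|\,\gamma\big).
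$$
Define
$$
V(R)=\inf\Big\{\mathbb E\,\ell\big(y(g(W)+\sigma S)\big):\ g\in\mathcal G,\ \sigma\ge0,\ I(S)\le R\Big\}.\tag{2}
$$

**Theorem 2.** *Assume Conditions 1–3 with $R<R^*$. Problem (2) has a minimizer $(g_R,\sigma_R,S_R)$, unique in law, and $\sigma_R>0$ if and only if $R>0$. Let $\hat f\in\mathcal F$ satisfy $\mathcal L_n(\hat f)\le\inf_{\mathcal F}\mathcal L_n+o_P(1)$. Then the following hold in probability.*

1. *(Likelihood) $\mathcal L_n(\hat f)\to V(R)$.*
2. *(Training data) The empirical law of $(W^{(i)},y^{(i)},\hat f(X^{(i)}))$ converges weakly to the law of $(W,y,g_R(W)+\sigma_RS_R)$.*
3. *(New data) Given the sample, the law of $(W,y,\hat f(X))$ for a new observation converges weakly to the law of $(W,y,g_R(W)+\sigma_RZ)$.*

Under model (1) we have $g_0=\operatorname{logit}\eta$. Hence, below the transition, the MLE estimates $\eta$ consistently if and only if $s\Gamma=o(n)$. With at most one relevant covariate, the limits are explicit. Write $\pi(x)=1/(1+e^{-x})$, and let $h_2$ be the binary entropy in nats.

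**Corollary 3.** *Assume Conditions 1–3 with $p_0\le1$. Then $R^*=H(y\mid W)$, and for $0<R<R^*$ the following hold.*

1. *$V(R)=H(y\mid W)-R$, and $(g_R,\sigma_R)$ is determined by*
$$
\mathbb E\,\pi(g_R(w)+\sigma_RZ)=\eta(w)\ \text{ for all }w,\qquad \mathbb E\,h_2\big(\pi(g_R(W)+\sigma_RZ)\big)=H(y\mid W)-R.
$$
2. *Every nonzero log odds ratio is inflated: $|g_R(w)-g_R(w')|>|\operatorname{logit}\eta(w)-\operatorname{logit}\eta(w')|$ whenever $\eta(w)\ne\eta(w')$.*
3. *If $p_0=0$, the smallest training error over $\mathcal F$ converges in probability to the root $D\in(0,1/2)$ of $h_2(D)=H(y)-R$.*

For pure noise and $0<R<R^*$, twice the log likelihood ratio against the intercept-only model is therefore $(2+o_P(1))s\Gamma$. The proof also shows that the limiting training scores are Gaussian and perfectly calibrated. Their joint law with the labels is that of a correctly specified logistic model, although they have no predictive value.

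## 3 Fitting Noise by Searching for Cut Points

Theorems 1 and 2 rest on two matching statements. The search can tilt the law of the score by at most $R$ nats per observation, and smooth tilts costing less than $R$ can be realized. In this section Conditions 1–3 hold with $R<\infty$. We write
$$
L=\log n,\qquad \nu=m/n,\qquad \omega=(W,y),\qquad \eta_0=\min_w\min\{\eta(w),1-\eta(w)\}.
$$

We first allow a random offset in (2). Call a pair $(G,S)$ of real variables, defined jointly with $\omega$, *admissible* if:

- $G$ is independent of $y$ given $W$;
- $\mathbb E[G\mid W]\in\mathcal G$ whenever $G$ is integrable;
- $I(S)\le R$, where the conditional law of $S$ is now taken given $(\omega,G)$.

**Lemma 4.** *(a) If an admissible pair satisfies $y(G+\sigma S)\ge0$ almost surely for some $\sigma>0$, then $R\ge R^*$.*

*(b) If $R<R^*$, then $\mathbb E\,\ell(y(G+\sigma S))$ has a minimizer over admissible pairs and $\sigma\ge0$, unique in law. It has the form $(g_R(W),\sigma_R,S_R)$, with $\sigma_R>0$ if and only if $R>0$. For $R>0$ there is $\beta_R>0$ such that the density of $S_R$ given $\omega$ is proportional to $\exp\{-x^2/2-\beta_R\ell(y(g_R(W)+\sigma_Rx))\}$.*

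To handle unbounded coefficients we adapt the critical index of Servedio (2007). Write $f=g+\sum_rf_r$. Here $g$ holds the intercept and the relevant covariates, and the $f_r$ are nonzero functions of distinct noise covariates with population mean zero. Order them so that $a_r=\|f_r\|_\infty$ is nonincreasing, with $a_r=0$ after the last one. Put
$$
\sigma_{(k)}^2=\sum_{r>k}\operatorname{Var}f_r,\qquad h=\lfloor n/L^2\rfloor.
$$
Let $k$ be the least integer in $[0,2h]$ with $a_{k+1}\le L^{-1/4}\sigma_{(k)}$, and let $k=2h$ if there is none. Set $G=g+\sum_{r\le k}f_r$.

We call $f$ *diffuse* if such an integer exists and $\sigma=\sigma_{(k)}$ is positive. We then write $f=G+\sigma S$. Otherwise we call $f$ *concentrated*. The *population law* of a score is its law on a new observation.

**Proposition 5 (Limits on overfitting).** *There are events $E_n$ with $\mathbb P(E_n)\to1$ and the following property. Along any subsequence, take samples in $E_n$ and scores $f_n\in\mathcal F$ that are all diffuse or all concentrated. Then the following hold along a further subsequence.*

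*(a) In the diffuse case, the empirical law of $(\omega,G_n,S_n)$ converges to that of some $(\omega,G,S)$, with $G\in[-\infty,\infty]$ and $S\in\mathbb R$. The population law converges to that of $(\omega,G,Z)$. The variable $G$ is independent of $y$ given $W$, and $I(S)\le R$. If $G$ is finite, then $(G,S)$ is admissible.*

*(b) In the concentrated case, the empirical and population laws of $(\omega,f_n)$ converge to the law of the same $(\omega,G)$, with $G\in[-\infty,\infty]$ independent of $y$ given $W$. If $G$ is finite, then $(G,Z)$ is admissible. Moreover, $yf_n\le0$ on at least $(\eta_0-o(1))n$ observations. For large $n$, $yf_n<0$ on at least one observation unless $f_n=0$.*

**Proposition 6 (Attaining the limits).** *Let $R>0$. For each value of $\omega$, let $\varphi_\omega$ be a smooth function, possibly depending on $n$, with $\|\varphi_\omega^{(j)}\|_\infty=O(\Gamma^j)$ for $1\le j\le4$. Let $Q_\omega\propto e^{-\varphi_\omega}\gamma$, and suppose that $\limsup\mathbb E\,\mathrm{KL}(Q_\omega\|\gamma)<R$.*

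*Then there are $\varepsilon,c>0$, a random score $f$ and a random vector $T\in\mathbb R^n$ with the following properties. With probability tending to one, $f$ belongs to $\mathcal F$ and uses at most $(1-\varepsilon)s$ covariates, all from a fixed set of at most $(1-\varepsilon)p$ noise covariates. Moreover,*
$$
\frac1n\sum_i\big(f(X^{(i)})-T_i\big)^2=O_P(e^{-c\Gamma}),\qquad \frac1n\sum_iT_i^4=O_P\Big(1+\max_\omega\|\varphi_\omega'\|_\infty^4\Big).\tag{3}
$$
*For any fixed bounded smooth functions $\psi_\omega$ with bounded derivatives,*
$$
\frac1n\sum_i\Big(\psi_{\omega_i}(T_i)-\int\psi_{\omega_i}\,dQ_{\omega_i}\Big)=O_P(L^{-10}).\tag{4}
$$

The construction resembles one pass of boosting. Each step adds one small step function, chosen so that the $n$ scores follow the entropy-minimizing drift of Föllmer (1985). The choice is made by soft covering (see Cuff, 2013). Simulating a diffusion by successive random selections is also used in data compression (Theis et al., 2022). To obtain exact separation we repair the last violations with reserved covariates, an idea going back to Kim and Roche (1998).

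The iterated logarithm has a simple origin. The nearly uncorrelated single cuts of a covariate lie at geometrically growing distances from the ends of its range, and there are about $\log(n/m)$ of them. The same geometry underlies the end-cut preference of CART (Lin et al., 2022; Cattaneo et al., 2022).

## 4 Discussion and Conclusion

For independent covariates and a fixed sparse signal, the single number $s\Gamma/n$ governs likelihood fitting of the logistic threshold model. It determines whether the MLE exists and, below the transition, its bias and its optimism. It also shows that counting parameters misprices the number of levels. Two, three and four levels per covariate cost $\log\log(n/m)$, $\log(n/m)$ and again $\log(n/m)$.

The results are first-order asymptotics. For $K=1$ and $s=p$, the quantity $\Gamma$ grows so slowly that lower-order terms will matter at practical sample sizes. We do not treat $R=R^*$, dependent covariates or a growing number of relevant covariates. Our lower bounds on training loss hold for every estimator in $\mathcal F$, but the exact limits concern the joint MLE and not the two-step penalized estimator of Lin et al. (2022).

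## Appendix: Proofs

We may take all covariates uniform on $[0,1]$. Constants $c,C$ may depend on $K$, $R$, the law of $\omega$ and the implied constants in the assumptions. Note that $\Gamma\to\infty$ and $\Gamma=O(L)$. If $R<\infty$, then $s=o(n)$.

By Bernstein's inequality and a union bound over a grid, the following event has probability tending to one:

> For every covariate, every interval of length at least $L^2/n$ contains between half and twice its expected number of observations.

We call it the *counting event*. On it, all levels used in $\mathcal F$ have length at least $\nu/2$, and every interval of length at least $2\nu$ is an allowed level.

We use four standard results.

- **Vapnik–Chervonenkis bounds** (Devroye et al., 1996, Chapter 12). Suppose a class of sets picks out at most $N$ subsets of any $2n$ points. Then its empirical and population probabilities differ uniformly by $O_P(\sqrt{\log(2N)/n})$. The chance that some member of probability greater than $\epsilon$ contains no observation is at most $2N2^{-n\epsilon/2}$.
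- **Kolmogorov–Rogozin inequality** (Rogozin, 1961). Suppose each of $h$ independent variables gives mass at most $1-\epsilon$ to every interval of length $a$. Then their sum gives mass at most $C/\sqrt{h\epsilon}$ to every such interval.
- **Displacement convexity** (McCann, 1997). If $\mathcal J(A)$ is the relative entropy with respect to $\gamma$ of the law with quantile function $A\in L^2(0,1)$, then $\mathcal J(A)-\frac12\|A\|_2^2$ is convex and lower semicontinuous.
- **Kernels of sign matrices** (Mendelson et al., 2007). Let $d\le n$. With probability at least $1-Ce^{-cd}$, every $\lambda$ in the kernel of a $d\times n$ matrix of independent fair signs satisfies $\|\lambda\|_2\le C\sqrt{\log(en/d)/d}\,\|\lambda\|_1$.

### A.1 Proof of Lemma 4

(a) A law carried by a set has relative entropy at least minus the logarithm of the Gaussian measure of that set. Hence $R\ge\mathbb E[-\log\Phi(yG/\sigma)]$. Both labels have conditional probability at least $\eta_0$ given $(W,G)$, so $G$ is integrable. Since $-\log\Phi$ is convex and $\mathbb E[G\mid\omega]=\mathbb E[G\mid W]\in\mathcal G$, Jensen's inequality gives $R\ge R^*$.

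(b) *Averaging.* The entropy bound implies $\mathbb ES^2\le C$. Thus a finite loss forces $G$ to be integrable. Write $S=A(U)$, where $A$ is the conditional quantile function given $(\omega,G)$ and $U$ is an independent uniform variable. Replace $G$ by $\mathbb E[G\mid\omega]$ and $A$ by $\bar A=\mathbb E[A\mid\omega]$. This does not increase the loss, and
$$
\mathbb E\,\mathcal J(\bar A)\le\mathbb E\,\mathcal J(A)-\tfrac12\mathbb E\|A-\bar A\|_2^2.\tag{5}
$$
So the infimum equals $V(R)$.

*Existence.* Take a minimizing sequence $(g_k,\sigma_k,S_k)$ in (2). The laws of $(\omega,S_k)$ lie in a weakly compact set. Suppose $\|g_k\|+\sigma_k$ is unbounded. Divide by it and use $\ell(x)\ge\max(-x,0)$ to obtain a limit with $(g,\sigma)\ne0$ and $y(g(W)+\sigma S)\ge0$. If $\sigma=0$, this forces $g=0$. If $\sigma>0$, it contradicts (a). Hence the sequence is bounded, and Fatou's lemma gives a minimizer.

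*Uniqueness.* If $R=0$, then $S$ is an independent standard normal variable. Strict convexity of $\ell$ gives $\sigma=0$, $G=g(W)$ and a unique $g$.

Let $R>0$. A minimizer has $\sigma>0$, because $S=Z+\sqrt{2R}\,y$ with a small $\sigma$ improves on any $g$ with $\sigma=0$. It also has $I(S)=R$, because otherwise a small shift $S+\epsilon y$ would improve it. The average of a minimizer is again a minimizer, so (5) gives $A=\bar A$. Strict convexity of $\ell$ then gives $G=g(W)$.

Given two minimizers, consider
$$
\Big(\frac{g_1+g_2}2,\ \frac{\sigma_1+\sigma_2}2,\ \frac{\sigma_1A_1+\sigma_2A_2}{\sigma_1+\sigma_2}\Big).
$$
It is feasible and its score is the average of the two scores, so it is a minimizer. Its entropy therefore equals $R$, which forces $A_1=A_2$. Strict convexity of $\ell$ gives $g_1+\sigma_1A_1=g_2+\sigma_2A_1$. As $A_1$ is not constant in $U$, the minimizers coincide.

*Form of $S_R$.* Tilt $\gamma$ by $\exp\{-\beta\ell(y(g_R(W)+\sigma_Rx))\}$. The mean relative entropy is continuous and strictly increasing in $\beta\ge0$. It starts at $0$ and tends to infinity, because the tilted mass escapes to infinity. Let $\beta_R$ make it equal to $R$. This tilt minimizes $\beta_R\mathbb E\ell+I$ by the Gibbs variational principle, so it is the minimizer. ∎

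### A.2 A net for the diffuse parts

**Lemma 7.** *Fix $\delta\in(0,1/4)$. There is a deterministic family $\mathcal N$ with $\log|\mathcal N|\le(R+o(1))n$ for which the following holds with probability tending to one. For every diffuse $f=G+\sigma S$ in $\mathcal F$, some $S'\in\mathcal N$ uses only covariates of $S$ and satisfies*
$$
\|S-S'\|_{L^2(\mathbb P)}\le C\delta,\qquad\frac1n\sum_i|S-S'|(X^{(i)})\le C\delta,\qquad\frac1n\sum_i|S(X^{(i)})|\le C.
$$
*The constant $C$ does not depend on $\delta$.*

*Proof.* Work on the counting event. Write $S=\sum_I\alpha_I(\mathbb I_I-|I|)$, summing over the levels of its covariates, with $\sum_I\alpha_I^2|I|=1$. Let $d_I$ be the largest power of two not exceeding $|I|$. Round the cut between adjacent levels $I$ and $I^+$ down to a multiple of $\delta^2\min(d_I,d_{I^+})$. A *configuration* consists of the set of covariates, the numbers $d_I$ and the rounded cuts.

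*Counting.* Fix one covariate and its numbers $d_I$. Order its levels by $d_I$, breaking ties by position, and assign each cut to the earlier of its two levels. Call a level a *valley* if two cuts are assigned to it. Valleys are interior levels and are never adjacent, so there are at most $\lfloor K/2\rfloor$ of them.

Specify the rounded cuts in the order of their levels. The left cut of a valley has at most $C\delta^{-2}/\nu$ values, and its right cut then has at most $C\delta^{-2}$. For any other cut assigned to $I$, the opposite endpoint of $I$ is $0$, $1$ or a cut already specified to within $d_I$. Such a cut also has at most $C\delta^{-2}$ values.

The numbers $d_I$ have $O(\log(1/\nu))$ joint values if $K=1$, since the longer level has $d_I=1/2$. In general they have $O(\log^{K+1}(1/\nu))$ joint values. There are at most $(ep/s)^s$ sets of covariates. The number of configurations is therefore at most $\exp\{(1+o(1))s\Gamma\}$.

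Round each $\alpha_I$ toward zero to a multiple of $\delta/\sqrt{(K+1)sd_I}$. The integer multiples form a vector of dimension at most $(K+1)s$ and squared norm at most $(K+1)s/\delta^2$. There are at most $(C/\delta)^{(K+1)s}=e^{o(n)}$ such vectors. Let $S'$ be the resulting sum of centered indicators, and let $\mathcal N$ be the set of possible $S'$.

*Approximation.* The difference has the form
$$
S-S'=\sum_D\theta_D(\mathbb I_{D'}-|D'|),\qquad \sum_D\theta_D^2|D|\le C\delta^2.\tag{6}
$$
Here $D$ ranges over the rounded levels and the rounding cells of the cuts, and $D'$ is an initial segment of $D$. There are at most $2K+1$ intervals $D$ per covariate, and they are determined by the configuration. This proves the $L^2$ bound. The function $S'$ itself has the form (6), with $C$ in place of $C\delta^2$.

Fix a configuration and signs $u\in\{-1,1\}^n$. For each covariate $j$ in the configuration, put
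$$
M_j=\max_D\sup_{D'}\frac{\big|\sum_iu_i(\mathbb I_{D'}(X^{(i)}_j)-|D'|)\big|}{\sqrt{n|D|}}.
$$
Set $M_j=0$ if one of its intervals $D$ contains more than $2n|D|$ observations. For large $n$ this does not occur on the counting event.

Then $\mathbb P(M_j>x)\le Ce^{-cx^2}$. To see this, treat the observations with $u_i=1$ and with $u_i=-1$ separately. Their counts in $D$ satisfy Bernstein's inequality, which is sub-Gaussian for deviations up to $2n|D|$. Given these counts, the Dvoretzky–Kiefer–Wolfowitz inequality controls the initial segments.

The $M_j$ are independent. A Chernoff bound and a union bound give $\sum_jM_j^2\le Cn$ for all signs and configurations, with probability tending to one. By (6) and the Cauchy–Schwarz inequality,
$$
\sum_iu_i(S-S')(X^{(i)})\le C\delta\sqrt n\Big(\sum_jM_j^2\Big)^{1/2}\le C\delta n.
$$
Maximizing over $u$ proves the second bound. The same argument for $S'$ gives the third. ∎

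### A.3 Proof of Proposition 5

*Offsets.* Consider additive step functions with at most $k\ge1$ nonconstant components. Their sublevel sets pick out at most $n^{Ck}$ subsets of $2n$ points. Indeed, one chooses the covariates, the positions of the cuts and then a halfspace in dimension $O(k)$.

Every offset $G$ has at most $2h+p_0$ components, and $n^{Ch}=e^{o(n)}$. Thus the empirical and population distribution functions of $(\omega,G)$ differ by $o_P(1)$, uniformly in $G$. We include this uniform bound and the counting event in $E_n$. Along a subsequence, the two laws of $(\omega,G_n)$ then have a common limit. The identity $\mathbb P(y=1\mid W,G)=\eta(W)$ passes to this limit.

Suppose the limit $G$ is finite. Under the population law, $G_n=\sum_{j\le p_0}g_{nj}(X_j)+N_n$ is a tight sum of independent terms. After constants are moved between the terms, each of them is tight. Along a further subsequence we obtain $G=\sum_jG^{[j]}+N$, where the pairs $(W_j,G^{[j]})$ and $N$ are independent. If this sum is integrable, so is each term. Then $\mathbb E[G\mid W]=\sum_j\mathbb E[G^{[j]}\mid W_j]+\mathbb EN\in\mathcal G$.

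*Part (a).* Under the population law, $S_n$ is independent of $(\omega,G_n)$. It is a standardized sum of independent terms bounded by $L^{-1/4}$, so it tends to $\gamma$, uniformly over diffuse scores. Its empirical law is tight by Lemma 7. It remains to prove $I(S)\le R$.

Let $F(\omega,a,z)$ be bounded, Lipschitz in $z$, and constant in $a$ on each interval of a finite partition of $[-\infty,\infty]$. Fix $S'\in\mathcal N$. Condition on the labels and on all covariates not used by $S'$. As $G$ ranges over the offsets that use only those covariates, the list of intervals containing $G_i=G(X^{(i)})$, $i\le n$, takes $e^{o(n)}$ values.

For each list, Markov's inequality bounds by $e^{-n(R+\delta)}$ the probability that
$$
\sum_i\Big[F\big(\omega_i,G_i,S'(X^{(i)})\big)-\log\mathbb E_{S'}e^{F(\omega_i,G_i,S')}\Big]>n(R+\delta),
$$
where $\mathbb E_{S'}$ integrates over the population law of $S'$. Take a union bound over the lists and over $\mathcal N$. By Lemma 7 and the normal approximation, with probability tending to one every diffuse score satisfies
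$$
\frac1n\sum_iF\big(\omega_i,G_i,S(X^{(i)})\big)\le R+\frac1n\sum_i\log\mathbb E_Ze^{F(\omega_i,G_i,Z)}+C_F\delta.\tag{7}
$$

Choose a countable family of such $F$ that uniformly approximates every continuous function with compact support in $z$. By a diagonal argument, choose $E_n$ so that (7) holds with error $o(1)$ for each member, and so that the last bound of Lemma 7 holds. Passing to the limit and using Jensen's inequality gives
$$
\mathbb EF(\omega,G,S)\le R+\log\mathbb Ee^{F(\omega,G,Z)}.
$$
By dominated convergence this extends to all bounded continuous $F$. The Donsker–Varadhan formula now gives $I(S)\le R$.

*Part (b).* Either $f=G$, or $a_{k+1}>L^{-1/4}\sigma_{(k)}$ for all $k\le2h$. Consider the second case. Since $\operatorname{Var}f_r\ge a_r^2\nu/2$,
$$
\sigma_{(k+1)}^2\le\Big(1-\frac{\nu}{2\sqrt L}\Big)\sigma_{(k)}^2\qquad(k\le2h).
$$
We have $h\nu\ge L^2/2$ and $\sigma_{(h)}\le L^{1/4}a_h$. Therefore, for large $n$,
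$$
\|f-G\|_\infty\le s\sqrt{2/\nu}\;\sigma_{(2h)}\le s\sqrt{2/\nu}\;e^{-L^{3/2}/8}L^{1/4}a_h\le a_h/n.
$$
Each $f_r$ with $r\le h$ takes two values more than $a_h$ apart, each with probability at least $\nu/2$. The Kolmogorov–Rogozin inequality gives $\mathbb P(|G|\le a_h/2)\le C/L$.

In both cases, then, $|f-G|\le2|G|/n$ outside a set of population and empirical mass $o(1)$. So $f_n$ has the same limits as $G_n$. Since $\mathbb P(yG\le0)\ge\eta_0$, the bound on the training error follows. In the second case, $yf<0$ on a positive fraction of the observations.

It remains to find an observation with $yf<0$ when $f=G\ne0$. This is clear for constant $f$, once both labels occur. Suppose $f$ has $k$ nonconstant components, $1\le k\le2h+p_0$. The law of each component is a mixture that, with probability $\nu$, tosses a fair coin between two distinct values. If at least one coin is tossed, then $f\ne0$ with conditional probability at least $1/2$. Hence
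$$
\mathbb P(yf<0)\ge\tfrac12\eta_0\{1-(1-\nu)^k\}\ge c\min(1,k\nu)\ge ckL^2/n.
$$
By the second Vapnik–Chervonenkis bound, the chance that some such set $\{yf<0\}$ contains no observation is at most $\sum_{k\ge1}n^{Ck}e^{-ckL^2}=o(1)$. We remove this event from $E_n$. ∎

### A.4 Proof of Proposition 6

Condition on the labels and the relevant covariates, and fix a small $\varepsilon>0$. We first construct an ideal process on artificial data, and then couple it to the real data.

**Step 1: candidate features.** Put
$$
\tau_0=2\max(m,L^{50})/n,\qquad\kappa=\log(1/\tau_0)\to\infty,\qquad B=\lfloor p/s\rfloor.
$$
We place $q$ groups of $M$ disjoint intervals, called *slots*, in $[0,1]$. Each slot has a subinterval $J$, its *core*. We write $J'$ for the rest of the slot. Choosing one slot from every group defines a set $A$, as follows.

- For $K=1$, let $q=1$ and $M=\lfloor\kappa/(2\log\kappa)\rfloor$. The slots are $(\tau_0\kappa^{2a},\tau_0\kappa^{2a+2}]$ for $0\le a<M$. The set is $A=[0,\tau_0\kappa^{2a+1}]$, and the core is its intersection with the slot.
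- For $K\ge2$, let $q=\lfloor K/2\rfloor$ and $M=\lfloor1/(q\kappa\tau_0)\rfloor$. The slots have length $\kappa\tau_0$, with central cores of length $\tau_0$. The set $A$ is the union of the $q$ chosen cores.

In both cases
$$
\log(BM^q)=(1+o(1))\Gamma.\tag{8}
$$
With $\tau=|A|$, define
$$
\zeta=\frac{\mathbb I_A-\tau}{\sqrt{\tau(1-\tau)}},\qquad \xi_J=\frac{\sqrt{\tau(1-\tau)}}q\Big(\frac{\mathbb I_J}{|J|}-\frac{\mathbb I_{J'}}{|J'|}\Big),\qquad\xi=\sum_{\text{chosen }J}\xi_J.
$$
On the counting event, $\zeta$ is an allowed step function. Each $\xi_J$ depends only on its own slot, vanishes outside it and has integral zero. Moreover,
$$
\int\zeta=0,\quad\int\zeta^2=\int\zeta\xi=1,\quad\int\xi_J^2=\frac{1+o(1)}q,\quad\|\zeta\|_\infty+\|\xi\|_\infty\le\frac C{\sqrt{\tau_0}}.
$$

**Step 2: a planted feature is nearly invisible.** Let $\theta\in\mathbb R^n$ satisfy
$$
\|\theta\|_2^2\le2(1-3\varepsilon)\Gamma,\qquad\|\theta\|_\infty=o(\sqrt{\tau_0}).\tag{9}
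$$
Define a *planted block* of $B$ covariates on $n$ observations as follows. Choose one covariate and one slot per group uniformly at random. Draw the $i$th value of that covariate from the density $1+\theta_i\xi$, independently over $i$. All other entries are independent and uniform.

We claim that the planted block is within $e^{-c\Gamma}$ of a uniform block in total variation. The slots are disjoint, so the likelihood ratio is
$$
\Lambda=\frac1B\sum_{j=1}^B\ \prod_{\text{groups}}\Big(\frac1M\sum_{J\text{ in the group}}\Lambda_{jJ}\Big),\qquad\Lambda_{jJ}=\prod_i\big(1+\theta_i\xi_J(X_j^{(i)})\big).
$$
Under the uniform law, given which entries fall in which slots, the $\Lambda_{jJ}$ are independent with mean one. By (9) and Taylor's formula, for large $n$,
$$
\mathbb E\Lambda_{jJ}^{1+\varepsilon}\le\exp\Big\{(1+o(1))\frac{\varepsilon(1+\varepsilon)\|\theta\|_2^2}{2q}\Big\}\le e^{\varepsilon(1-2\varepsilon)\Gamma/q}.
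$$
Put $D=e^{(1-\varepsilon)\Gamma/q}$. Define $\tilde\Lambda\le\Lambda$ by replacing each $\Lambda_{jJ}$ with $\Lambda_{jJ}\mathbb I\{\Lambda_{jJ}\le D\}$. Then $\mathbb E(\Lambda-\tilde\Lambda)\le qe^{-\varepsilon^2\Gamma/q}$.

The truncated factors have conditional mean at most $1$ and conditional second moment at most $D$. Hence, by (8),
$$
\mathbb E\tilde\Lambda^2\le1+\frac{(1+D/M)^q-1}B\le1+\sum_{r=1}^q\binom qr\Big(\frac D{B^{1/q}M}\Big)^r\le1+e^{-c\Gamma}.
$$
These two bounds give $\mathbb E|\Lambda-1|\le e^{-c\Gamma}$ with a smaller $c$, which proves the claim.

**Step 3: the ideal process.** For $0\le t\le1$, let
$$
u_\omega(t,x)=-\log\mathbb Ee^{-\varphi_\omega(x+\sqrt{1-t}\,Z)},\qquad b_\omega=-\partial_xu_\omega.
$$
Then $|b_\omega|\le\|\varphi_\omega'\|_\infty\le CL$. Start at $t_0=0$, with all scores $x_{0i}=0$. At step $k$, put $b_{ki}=b_{\omega_i}(t_k,x_{ki})$ and
$$
\Delta_k=\min\Big\{1-t_k,\ \frac{2(1-3\varepsilon)\Gamma}{\|b_k\|_2^2+\varepsilon n}\Big\},\qquad\theta_k=\sqrt{\Delta_k}\,b_k.
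$$
This vector satisfies (9). Draw a planted block with parameter $\theta_k$, and let $\zeta_k\in\mathbb R^n$ hold the values of its planted feature. Set
$$
x_{k+1}=x_k+\sqrt{\Delta_k}\,\zeta_k,\qquad t_{k+1}=t_k+\Delta_k.
$$
Stop at the first $N$ with $t_N=1$, and let $T=x_N$.

Given the past and the planted choice, the increments $d_i=\sqrt{\Delta_k}\,\zeta_{ki}$ are independent and satisfy
$$
\mathbb Ed_i=\Delta_kb_{ki},\qquad\mathbb Ed_i^2=\Delta_k(1+O(L^{-22})),\qquad|d_i|\le L^{-24}.\tag{10}
$$
So $T_i$ is the sum of a drift bounded by $\max_\omega\|\varphi'_\omega\|_\infty$ and a martingale with bounded increments and predictable variation at most $2$. This proves the second bound in (3).

Suppress the index $\omega$, and let $\mathcal A=\partial_t+b\,\partial_x+\frac12\partial_x^2$. For $\psi$ as in (4), or for $\psi=\varphi$, put
$$
v_\psi(t,x)=\frac{\mathbb E[(\psi e^{-\varphi})(x+\sqrt{1-t}\,Z)]}{\mathbb E[e^{-\varphi(x+\sqrt{1-t}\,Z)}]}.
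$$
The heat equation gives $\mathcal Av_\psi=0$ and $\mathcal Au=-b^2/2$.

The derivatives $\partial_x,\partial_x^2,\partial_x^3,\partial_t\partial_x,\partial_t^2$ of $u$ and $v_\psi$ are bounded by $L^7$ for large $n$. Indeed, they are polynomials in tilted expectations of products of $\psi$ and derivatives of $\varphi$ and $\psi$, and each $t$-derivative counts as two $x$-derivatives. For $\psi=\varphi$, first subtract the value of $\varphi$ at the point considered. The tilted mean of $|Z|$ is at most $1+\|\varphi'\|_\infty$, by integration by parts, so this case costs only an extra factor $CL^2$.

Let $v$ be any of these functions. Taylor's formula, (10) and $\sum_k\Delta_k=1$ give
$$
\frac1n\sum_i\Big[v_{\omega_i}(1,T_i)-v_{\omega_i}(0,0)-\sum_{k<N}\Delta_k\,\mathcal Av_{\omega_i}(t_k,x_{ki})\Big]=O(L^{-15})+O_P(L^7/\sqrt n).\tag{11}
$$
The last term is the martingale part, whose variance is bounded using independence across $i$. Taking $v=v_\psi$ proves (4).

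Next take $v=u-v_\varphi$. This function vanishes at $t=1$ and equals $\mathrm{KL}(Q_\omega\|\gamma)$ at $(0,0)$. By (11) and the law of large numbers for the $\omega_i$,
$$
\frac1{2n}\sum_{k<N}\Delta_k\|b_k\|_2^2=\mathbb E\,\mathrm{KL}(Q_\omega\|\gamma)+o_P(1).
$$
The definition of $\Delta_k$ then yields
$$
(N-1)(1-3\varepsilon)\Gamma\le n\big\{\mathbb E\,\mathrm{KL}(Q_\omega\|\gamma)+\varepsilon/2+o_P(1)\big\}.
$$
For small enough $\varepsilon$, we conclude that $N\le N_0=\lfloor(1-\varepsilon)s\rfloor$ with probability tending to one.

**Step 4: coupling to the data.** Reserve $N_0$ disjoint blocks of $B$ noise covariates. At each step $k<N_0$, couple the planted block maximally with the $k$th real block, given the past. The real block is conditionally uniform, so the real data keep their law. Let $F_k$ be the event that the two blocks differ. By Step 2, its conditional probability is at most $\rho=e^{-c\Gamma}$.

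Let $f$ be the sum of the planted features, with weights $\sqrt{\Delta_k}$, over the steps at which the blocks agree. Put $\Delta_k=0$ for $k\ge N$. On the event $N\le N_0$, the vector with entries $T_i-f(X^{(i)})$ equals
$$
\sum_{k<N_0}\sqrt{\Delta_k}\,\zeta_k\mathbb I_{F_k}.
$$
We split it into its predictable and martingale parts. Write $\mathbb E_k$ for expectation given the past.

For every unit vector $a$ we have $\mathbb E_k\langle a,\zeta_k\rangle^2\le2+2\Gamma$. Hence $\|\mathbb E_k\zeta_k\mathbb I_{F_k}\|_2^2\le C\Gamma\rho$. Since $\sum_{k<N_0}\sqrt{\Delta_k}\le\sqrt s$, the predictable part has squared norm at most $Cs\Gamma\rho\le Cn\rho$.

Also $\mathbb E_k\|\zeta_k\|_2^4\le Cn^2$, so $\mathbb E_k\|\zeta_k\|_2^2\mathbb I_{F_k}\le Cn\sqrt\rho$. The martingale part therefore has expected squared norm at most $Cn\sqrt\rho$. This proves the first bound in (3). ∎

### A.5 Proof of Theorem 1

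*Part 1.* The product $s\Gamma$ changes by $O(L)$ when $s$ changes by one. By decreasing $s$ if necessary, we may assume $R^*<R<\infty$. Choose $g\in\mathcal G$ and $\delta>0$ with $\mathbb E[-\log\Phi(yg(W)-3\delta)]<R$. Put
$$
\varphi_\omega(x)=\ell\big(\Gamma\{y(g(W)+x)-3\delta\}\big).
$$
Since $\varphi_\omega\ge0$,
$$
\mathrm{KL}(Q_\omega\|\gamma)\le-\log\mathbb Ee^{-\varphi_\omega(Z)}\longrightarrow-\log\Phi(yg(W)-3\delta).
$$
So Proposition 6 applies. Moreover, $Q_\omega\{x:y(g(W)+x)\le2\delta\}\le Ce^{-\delta\Gamma}$. Applying (4) to a smooth cutoff shows that the fraction of observations with $y^{(i)}(g(W^{(i)})+T_i)\le\delta$ is $O_P(\Gamma^{-10})$.

Let $\mu_i=y^{(i)}\{g(W^{(i)})+f(X^{(i)})\}$. By (3) and the Cauchy–Schwarz inequality,
$$
\sum_i(\delta-\mu_i)_+^2=O_P(n\Gamma^{-3}).\tag{12}
$$

Take $d=\lfloor\varepsilon s/2\rfloor$ noise covariates outside the fixed set in Proposition 6, and cut each at $1/2$. The $d\times n$ matrix $\Xi$ with entries $y^{(i)}\operatorname{sign}(X_j^{(i)}-1/2)$ consists of independent fair signs.

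Suppose that no $w\in\mathbb R^d$ makes all entries of $\mu+\Xi^\top w$ positive. By the separating hyperplane theorem, some nonzero $\lambda\ge0$ satisfies $\Xi\lambda=0$ and $\langle\lambda,\mu\rangle\le0$. Since $n/d=O(\Gamma)$, the kernel bound and (12) give
$$
\delta\|\lambda\|_1\le\sum_i\lambda_i(\delta-\mu_i)_+\le\|\lambda\|_1\cdot O_P\big(\Gamma^{-1}\sqrt{\log\Gamma}\big).
$$
With probability tending to one this is impossible. So a suitable $w$ exists, and the resulting score separates the data. It uses at most $p_0+(1-\varepsilon/2)s\le s$ covariates, and all its levels are allowed on the counting event.

*Part 2.* We claim that, for some $c>0$ and all large $n$, every diffuse score has $yf<0$ on at least $cn$ observations whenever $E_n$ holds. Otherwise there is a sequence of counterexamples along which this fraction tends to zero. Rescale them so that $\sigma_n=1$.

The limit in Proposition 5(a) satisfies $y(G+S)\ge0$. If $G$ were infinite with positive probability, then $yG=-\infty$ with positive probability, because $G$ is independent of $y$ given $W$. So $G$ is finite, and Lemma 4(a) gives $R\ge R^*$, a contradiction.

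Together with Proposition 5(b), this proves the bound on the training error. It also shows that every nonzero $f\in\mathcal F$ has $yf<0$ at some observation. Hence, for each fixed choice of covariates and cuts, $\mathcal L_n$ is coercive on the corresponding space of scores and attains its minimum. Only finitely many choices differ on the sample, so an MLE exists. ∎

### A.6 Proof of Theorem 2

The statements about (2) follow from Lemma 4.

*Upper bound.* If $R=0$, use the score $g_0$. If $R>0$, fix $\beta\in(0,\beta_R)$ and apply Proposition 6 with $\varphi_\omega(x)=\beta\ell(y(g_R(W)+\sigma_Rx))$. These functions have bounded derivatives that do not depend on $n$. The score $g_R+\sigma_Rf$ lies in $\mathcal F$ with probability tending to one.

The loss $\ell$ is Lipschitz, so (3) allows us to replace $f$ by $T$ and to truncate the loss. By (4),
$$
\mathcal L_n(g_R+\sigma_Rf)\to\mathbb E\int\ell\big(y(g_R(W)+\sigma_Rx)\big)\,Q_\omega(dx)
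$$
in probability. Letting $\beta\uparrow\beta_R$ gives $\inf_{\mathcal F}\mathcal L_n\le V(R)+o_P(1)$.

*Lower bound and limits.* Take samples in $E_n$ and scores $f_n$ with $\limsup\mathcal L_n(f_n)\le V(R)$. Pass to a subsequence as in Proposition 5.

Suppose the scores are diffuse. If $\sigma_n$ were unbounded, then along a subsequence the empirical mean of $(-yf_n/\sigma_n)_+$ would tend to zero. This gives the same contradiction as in A.5. So we may assume $\sigma_n\to\sigma<\infty$. In the concentrated case, put $\sigma=0$ and $S=Z$.

In both cases, Fatou's lemma gives
$$
\mathbb E\,\ell(y(G+\sigma S))\le\liminf\mathcal L_n(f_n)\le V(R).
$$
Thus $yG>-\infty$ almost surely, so $G$ is finite and $(G,S)$ is admissible. By Lemma 4(b), equality holds and $(G,\sigma,S)$ is the unique minimizer. Proposition 5 identifies the limits of the empirical and population laws as those in parts 2 and 3.

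This applies to every subsequence of every such sequence. Together with the upper bound, it proves all three parts. ∎

### A.7 Proof of Corollary 3

For $p_0\le1$, the space $\mathcal G$ contains all functions of $W$. Taking $g=\Phi^{-1}(\eta)$ gives $R^*=H(y\mid W)$.

(1) The conditional mutual information of $y$ and $S$ given $W$ is at most $I(S)$. So every feasible point of (2) has loss at least $H(y\mid W,S)\ge H(y\mid W)-R$.

For $\sigma\ge0$, define $g$ by $\mathbb E\,\pi(g(w)+\sigma Z)=\eta(w)$. Let $S$ be standard normal and independent of $W$, and let $\mathbb P(y=1\mid W,S)=\pi(g(W)+\sigma S)$. Then $(W,y)$ has the prescribed law, and the loss equals $H(y\mid W,S)=H(y\mid W)-I(S)$. As $\sigma$ runs from $0$ to $\infty$, the quantity $I(S)$ moves continuously from $0$ to $H(y\mid W)$. Any $\sigma$ at which it equals $R$ gives the minimizer, which is unique.

(2) Put $P=\pi(x+\sigma_RZ)$. The derivative of $x\mapsto\operatorname{logit}\mathbb EP$ is $\mathbb E[P(1-P)]/\{\mathbb EP(1-\mathbb EP)\}$. It lies in $(0,1)$ because $\operatorname{Var}P>0$. The claim follows from the first equation in part 1.

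(3) For concentrated scores, the training error is at least $\eta_0-o(1)$, and $\eta_0\ge D$. For diffuse scores, rescale to $\sigma_n=1$ and take a limit as in Proposition 5(a). There $G$ is independent of $y$, so $H(y\mid G,S)\ge H(y)-R$. Also $G+S\ne0$ almost surely, since $S$ has a conditional density. Fano's inequality shows that the limiting error is at least $D$.

Conversely, fix $D'\in(D,\eta_0)$. There is a nonconstant binary variable $\tilde y$ from which $y$ is obtained by an independent flip of probability $D'$. Choose the constant $g$ with $\Phi(g)=\mathbb P(\tilde y=1)$. Given $(y,\tilde y)$, draw $S$ from $\gamma$ conditioned on $\operatorname{sign}(g+S)=\tilde y$. The error of $\operatorname{sign}(g+S)$ is $D'$, and $I(S)=H(y)-h_2(D')<R$.

Given $y$, the density of $S$ relative to $\gamma$ is a positive step function. Smoothing it changes the error and the entropy by arbitrarily small amounts. Proposition 6 therefore gives scores with training error arbitrarily close to $D'$. Let $D'\downarrow D$. ∎
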